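# A sharp convergence threshold for BLP's fixed-point iteration in additive random utility models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zerecero (2025) proves that the BLP iteration converges globally in the random coefficient logit model, where it is non-expansive. I study the iteration with an arbitrary step size in any additive random utility model whose shares are positive, continuously differentiable and invertible. Let $\bar\beta$ be the supremum of the spectral radius of the matrix of share semi-elasticities. Every step below $2/\bar\beta$ gives convergence from every starting value, for all interior observed shares. Every step above $2/\bar\beta$ makes the solution unstable for an open set of observed shares. In particular, the undamped iteration converges in random coefficient nested and cross-nested logit models with nesting parameters below one half, and the constant one half cannot be increased. The proof replaces non-expansiveness with a monotonicity property of the chi-square share residual.

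JEL Codes: C25, C63, L13

Keywords: Demand inversion, BLP, Random utility, Nested logit, Global convergence

---

To estimate demand from aggregate data, one must find the mean utilities $\delta$ at which predicted shares $\mathcal S(\delta)$ equal observed shares $\hat{\mathbf s}$. Following Berry, Levinsohn, and Pakes (1995), or BLP, this is usually done by iterating

$$T(\delta):=\delta+\lambda\big(\log\hat{\mathbf s}-\log\mathcal S(\delta)\big). \tag{1}$$

BLP use the step $\lambda=1$ for the random coefficient logit. For the nested logit with nesting parameter $\sigma$, Grigolon and Verboven (2014) damp the step to $\lambda=1-\sigma$.

Zerecero (2025) points out that BLP's contraction argument applies to a truncated version of (1). He proves that (1) itself converges from every starting value in the logit case, and notes that his proof extends to the damped nested logit iteration. The proof needs $T$ to be non-expansive in the sup norm. This property is fragile. In a nested logit with at least two products in a nest and normal random coefficients, it fails for every $\lambda>1-\sigma$.

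In this note I find the critical step size for a general additive random utility model with smooth, positive and invertible shares. Let $\beta(\delta)$ be the spectral radius of $\partial\log\mathcal S/\partial\delta$, and let $\bar\beta$ be its supremum. Any $\delta$ is the solution for some data, so linearization shows that stability for all data requires $\lambda\bar\beta\le2$. I prove that $\lambda\bar\beta<2$ already gives *global* convergence. For given data and a given starting value, the supremum is needed only over points that fit the data at least as well as the starting value. This refinement covers the probit, for which $\bar\beta=\infty$.

Eigenvalue conditions do not usually control global dynamics. A smooth planar map can have a stable Jacobian everywhere and still have both a fixed point and a cycle (Cima, Gasull, and Mañosas, 1999). What excludes cycles here is that products are substitutes with symmetric cross effects. I give an example in which symmetry holds, substitution fails, and the iteration cycles.

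The closest later results concern the logit family. Fukasawa (2027) adds an outside-share correction to (1). Zerecero (2026) shows that the corrected map with unit step is non-expansive on a suitable space and globally convergent.[^1] With a logit kernel, share inversion is a matrix scaling problem (Bonnet et al., 2022). For doubly stochastic scaling with unit step, He (2026) obtains global rates from the spectrum at the solution. My rate bounds apply to a wider class of models and steps, and I do not claim that they improve on his in that case.

For general models, Li (2018) formulates the inversion as a convex program. Iteration (1) is dual preconditioned gradient descent on that program, and the theory of relative smoothness (Lu, Freund, and Nesterov, 2018; Maddison et al., 2021) supports steps up to $1/\bar\beta$. The results below double that range.

[^1]: I rely on the description of this paper in Fukasawa (2027, footnote 16).

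## 1 The additive random utility model

Consumer $i$ picks the best of the options $j=0,\dots,J$, with utilities

$$u_{ij}=\delta_j+\eta_{ij},\qquad\delta_0=0.$$

The vector $\eta_i$ has an arbitrary joint distribution that does not depend on $\delta$. In BLP, $\eta_{ij}=\mu_{ij}+\varepsilon_{ij}$, where $\mu_{ij}$ collects the random coefficients and $\varepsilon_{ij}$ is the logit error. Let $\mathcal S_j(\delta)$ be the probability that $j$ is best, and let $\mathcal S=(\mathcal S_1,\dots,\mathcal S_J)$. The map $T$ is defined on

$$\mathcal X:=\{\delta\in\mathbb R^J:\mathcal S_j(\delta)>0\text{ for }j=1,\dots,J\}.$$

A share vector is *interior* if all $J+1$ shares are positive. Throughout, $\hat{\mathbf s}$ is interior, $\lambda>0$, and $\rho(\cdot)$ denotes the spectral radius.

**Assumption 1.** *For $j\ne k$, the difference $\eta_{ij}-\eta_{ik}$ has no atoms. The map $\mathcal S$ is continuously differentiable on $\mathcal X$. No interior share vector is generated by two different values of $\delta$.*

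The last requirement is the usual invertibility of demand (Berry, 1994; Berry, Gandhi, and Haile, 2013). Under Assumption 1, $\mathcal S(\delta)=\hat{\mathbf s}$ has exactly one solution $\delta^*$. It minimizes the convex function

$$\Phi(\delta):=W(\delta)-\hat{\mathbf s}^\top\delta,\qquad W(\delta):=\mathbb E\Big[\max_j(\delta_j+\eta_{ij})-\max_j\eta_{ij}\Big].$$

Write $H(\delta):=\partial\mathcal S/\partial\delta$ and $D(\delta):=\operatorname{diag}\mathcal S(\delta)$, so that $\nabla T=I-\lambda D^{-1}H$. The matrix $H$ is symmetric and positive semidefinite. Hence the eigenvalues of $D^{-1}H$ are real and nonnegative, and the largest is

$$\beta(\delta)=\max_{f\ne0}\frac{f^\top H(\delta)f}{f^\top D(\delta)f}. \tag{2}$$

The eigenvalues of $\nabla T(\delta)$ are therefore at most one, and the smallest equals $1-\lambda\beta(\delta)$.

**How far does non-expansiveness go?** Zerecero (2025) uses a theorem of Bifulco et al. (2025): a locally attractive fixed point of a non-expansive map on a connected metric space attracts every orbit. Since $H$ is diagonally dominant with a nonnegative diagonal, $\|\nabla T\|_\infty\le1$ holds exactly when $\lambda\|D^{-1}H\|_\infty\le2$. That route is thus limited by a matrix norm, whereas local stability is limited only by the spectral radius. In the nested logit the two limits differ by a factor of two.

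## 2 Convergence up to the stability threshold

This section states the results and outlines the arguments. Full proofs are in the Appendix.

I measure fit by the chi-square residual of the inside goods, and define its sublevel sets:

$$Q(\delta):=\sum_{j=1}^J\frac{(\hat s_j-\mathcal S_j(\delta))^2}{\mathcal S_j(\delta)},\qquad\Omega(\delta):=\{\delta'\in\mathcal X:Q(\delta')\le Q(\delta)\}.$$

**Proposition 1.** *Let Assumption 1 hold, let $\delta^0\in\mathcal X$, and set $b:=\sup_{\Omega(\delta^0)}\beta$. If $\lambda b<2$, then the iterates $\delta^{t+1}=T(\delta^t)$ remain in $\mathcal X$, the sequence $Q(\delta^t)$ is nonincreasing, and $\delta^t\to\delta^*$.*

The proof joins $\delta$ to $T(\delta)$ by the arc that is a straight line in the variables $e^{2\delta_j/\lambda}$. The decrease in $Q$ is an integral along this arc of two terms. One is a sum of squares, because the options are substitutes. The other is a quadratic form in $2D-\lambda H$, which is nonnegative wherever $\lambda\beta\le2$.

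The constant 2 is exact in each model with positive shares.

**Proposition 2.** *Let Assumption 1 hold, and suppose all $J+1$ shares are positive on $\mathbb R^J$. Let $\bar\beta:=\sup_{\mathbb R^J}\beta\in(0,\infty]$.*

*(i) If $\lambda<2/\bar\beta$, the iteration converges to $\delta^*$ for every interior $\hat{\mathbf s}$ and every starting value.*

*(ii) If $\lambda>2/\bar\beta$, there is a nonempty open set of interior $\hat{\mathbf s}$ for which $\delta^*$ is unstable: it has a neighborhood that almost every orbit starting there leaves. Unless $\lambda$ lies in a countable set determined by the model, for each such $\hat{\mathbf s}$ the iteration fails to converge from almost every starting value.*

Convergence can fail at $\lambda=2/\bar\beta$, as an example below shows. I do not characterize this boundary case.

For the speed of convergence, define

$$\kappa(\delta):=\max\Big\{\max_j\sum_k\nabla T_{jk}(\delta),\ \lambda\beta(\delta)-1\Big\}\le\|\nabla T(\delta)\|_\infty .$$

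The row sums here are signed, so $\kappa$ can be below one where $\|\nabla T\|_\infty$ exceeds one.

**Proposition 3.** *Under the conditions of Proposition 1, let $R:=2+Q(\delta^0)/\min_{j\ge1}\hat s_j$ and $\kappa_t:=\sup_{\Omega(\delta^t)}\kappa$.*

*(i) For every $t\ge0$,*

$$(t+1)\,Q(\delta^t)\le\sum_{n=0}^\infty Q(\delta^n)\le\frac{2R}{\lambda}\big(\Phi(\delta^0)-\Phi(\delta^*)\big)+\frac{R^4}{2-\lambda b}\,Q(\delta^0).$$

*(ii) For every $t\ge0$, $Q(\delta^{t+1})\le\kappa_t\,Q(\delta^t)$. The factors $\kappa_t$ are at most one, are nonincreasing, and tend to $\kappa(\delta^*)$. If $H$ has positive row sums on $\mathcal X$, then $\kappa_t<1$ as soon as $Q(\delta^t)<\hat s_0^{\,2}$.*

In the random coefficient logit with $\lambda=1$, $\kappa(\delta^*)$ equals the outside-share bound in Proposition 2 of Zerecero (2025). There it bounds an asymptotic rate. Here the same function controls every step.

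**Nested logit, cross-nested logit and probit.** Let $\eta_i=\mu_i+\varepsilon_i$, where $\mu_{i0}=0$ and $\mu_i$ is independent of $\varepsilon_i$. In the cross-nested, or generalized nested, logit (Wen and Koppelman, 2001), the choice probabilities $\pi_{ij}$ conditional on $\mu_i$ form the gradient of

$$\Gamma(v)=\log\Big(e^{v_0}+\sum_g\Big(\sum_{j\ge1}\alpha_{jg}\,e^{v_j/(1-\sigma_g)}\Big)^{1-\sigma_g}\Big)$$

at $v_j=\delta_j+\mu_{ij}$. Here $\sigma_g\in[0,1)$, $\alpha_{jg}\ge0$, and each product has positive weight in some nest. The nested logit is the case in which the $\alpha_{jg}$ are the indicators of a partition. Let $\sigma:=\max_g\sigma_g$.

**Proposition 4.** *The following models satisfy Assumption 1 and have positive shares.*

*(i) In the cross-nested logit, $\bar\beta\le1/(1-\sigma)$ for every distribution of $\mu_i$. Hence the iteration converges globally whenever $\lambda<2(1-\sigma)$.*

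*(ii) In the nested logit, suppose a nest with $\sigma_g=\sigma$ contains products $j\ne k$ with $\mathbb E\,e^{(\mu_{ij}-\mu_{ik})/(1-\sigma)}<\infty$. Then $\bar\beta=1/(1-\sigma)$. Moreover, $T$ fails to be non-expansive in the sup norm for every $\lambda>1-\sigma$.*

*(iii) If $\varepsilon_i$ is a nondegenerate normal vector, then for each $\hat{\mathbf s}$ and $\delta^0$ the iteration converges for all sufficiently small $\lambda$. If also $\mathbb E\,e^{c\mu_{i1}}<\infty$ for all $c>0$, then $\bar\beta=\infty$, so no single step is stable for all data.*

Taking $\sigma=0$ and $\lambda=1$ in (i) recovers the convergence theorem of Zerecero (2025). More generally, no damping is needed when $\sigma<1/2$. The moment conditions in (ii) and (iii) hold for normal random coefficients and for any finite set of simulation draws.

The strict inequality in (i) is needed. In a nested logit without random coefficients, each iteration multiplies the error in $\delta_j-\delta_k$, for $j$ and $k$ in nest $g$, by $1-\lambda/(1-\sigma_g)$. This factor is at most $-1$ when $\lambda\ge2(1-\sigma_g)$.

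**The outside-share correction.** With step $\lambda$, the map of Fukasawa (2027) is

$$\widetilde T_j(\delta):=T_j(\delta)-\lambda\big(\log\hat s_0-\log\mathcal S_0(\delta)\big).$$

Let $\widetilde Q$ be the chi-square residual summed over $j=0,\dots,J$. For this map, pointwise stability suffices, with no uniform margin.

**Proposition 5.** *Let Assumption 1 hold, with all $J+1$ shares positive on $\mathbb R^J$. If $\rho(\nabla\widetilde T(\delta))<1$ at every $\delta$ with $\widetilde Q(\delta)\le\widetilde Q(\delta^0)$, then the iterates of $\widetilde T$ from $\delta^0$ converge to $\delta^*$.*

**The role of substitution.** Convexity of $W$ alone does not give the threshold $2/\bar\beta$. The next example is a perturbed utility model, as in Hofbauer and Sandholm (2002), in which options may be complements.

**Proposition 6.** *Let $J\ge3$ and $\lambda>1+2/J$. There is a smooth bijection $\mathcal S$ from $\mathbb R^J$ onto the interior share vectors, with symmetric positive definite Jacobian and $\bar\beta\le1$, such that $T$ has an orbit of period $J$ for some interior $\hat{\mathbf s}$.*

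Without substitution, then, no constant above 1 can replace the 2 in Proposition 2(i) for all $J$.

## 3 Conclusion

In additive random utility models with smooth, positive and invertible shares, one critical step governs both local stability for all data and global convergence for all data. Non-expansiveness is not required, and in the nested logit it certifies only half of the valid steps. The chi-square residual also gives a simple diagnostic. It is computed from shares already in hand, and any increase in it proves that the step is at or above the critical value.

## APPENDIX

The first two lemmas collect known facts, with short proofs. Lemmas 3 and 4 contain the main argument and yield Propositions 1, 3 and 5. Powers of vectors are taken componentwise, and $\mathbf 1$ is the vector of ones.

### Proof of Proposition 1

**Definition 1** (Laplacian type)**.** *A matrix $L$ is of Laplacian type if it is symmetric, its off-diagonal entries are nonpositive, and its row sums are nonnegative.*

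For such a matrix and any vectors $f$ and $g$,

$$f^\top Lg=\sum_j(L\mathbf 1)_jf_jg_j+\sum_{j<k}|L_{jk}|(f_j-f_k)(g_j-g_k). \tag{3}$$

In particular, $L$ is positive semidefinite. It is positive definite if its row sums are positive.

**Lemma 1** (Structure of demand; see McFadden, 1981, and Norets and Takahashi, 2013)**.** *Under Assumption 1:*

*(a) $W$ is convex and continuously differentiable, with $\nabla W=\mathcal S$. On $\mathcal X$, the matrix $H$ is of Laplacian type.*

*(b) For each interior $\hat{\mathbf s}$, the solution $\delta^*$ exists, minimizes $\Phi$, and depends continuously on $\hat{\mathbf s}$. The preimage under $\mathcal S$ of a compact set of interior share vectors is compact.*

*Proof.* (a) The integrand defining $W$ is convex and 1-Lipschitz in the sup norm, and it vanishes at $\delta=0$. Ties have probability zero. Dominated convergence therefore gives $\nabla W=\mathcal S$ and the continuity of $\mathcal S$. Thus $\mathcal X$ is open and $H=\nabla^2W$ is symmetric on it. Raising $\delta_k$ shrinks the event that $j\ne k$ is best, so $H_{jk}\le0$. Raising all inside utilities equally enlarges that event, so $(H\mathbf 1)_j\ge0$.

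(b) Let $\xi:=\max_j\eta_{ij}-\min_j\eta_{ij}$, with maxima and minima over $j=0,\dots,J$. The integrand of $W$ differs from $\max_j\delta_j$ by at most $\min\{\xi,2\|\delta\|_\infty\}$. Hence $W(\delta)=\max_j\delta_j+o(\|\delta\|_\infty)$ as $\|\delta\|_\infty\to\infty$. Also,

$$\max_j\delta_j-\hat{\mathbf s}^\top\delta=\sum_{k=0}^J\hat s_k\big(\max_j\delta_j-\delta_k\big)\ge\|\delta\|_\infty\min_k\hat s_k.$$

So $\Phi$ is coercive, and its minimizer solves $\mathcal S(\delta)=\hat{\mathbf s}$.

The option with the lowest mean utility has share at most $\Pr(\xi\ge\|\delta\|_\infty)$, which tends to zero as $\|\delta\|_\infty\to\infty$. This gives the compactness claim. Compactness, uniqueness and the continuity of $\mathcal S$ give the continuity of the inverse. □

**Lemma 2** (Discrete Picone inequality; see Brasco and Franzina, 2014)**.** *Let $L$ be of Laplacian type, let $x$ have positive entries, and let $y$ be any vector. Put $w:=\mathbf 1-x^{-2}$ and $z_j:=y_j/x_j-1$. Then*

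$$w^\top L(y^2-\mathbf 1)+z^\top Lz\ge0.$$

*Proof.* Apply (3) to both terms and use the identities

$$w_j(y_j^2-1)+z_j^2=\Big(y_j-\frac1{x_j}\Big)^2,$$

$$(w_j-w_k)(y_j^2-y_k^2)+(z_j-z_k)^2=\Big(\frac{y_j}{x_k}-\frac{y_k}{x_j}\Big)^2.\qquad\square$$

**Definition 2** (The arc)**.** *Fix $\delta\in\mathcal X$, and write $S:=\mathcal S(\delta)$ and $r_j:=\hat s_j/S_j$. For $a\in[0,1]$, let*

$$x_j(a):=\sqrt{1-a+ar_j^2},\qquad\gamma(a):=\delta+\lambda\log x(a),\qquad p(a):=\mathcal S(\gamma(a)).$$

*Whenever $\gamma(a)\in\mathcal X$, let $y_j:=S_jx_j/p_j$, define $w$ and $z$ as in Lemma 2, and set*

$$A(a):=\sum_jp_j(y_j-1)^2,\qquad B(a):=\sum_jS_j(x_j-1)^2.$$

The arc runs from $\gamma(0)=\delta$ to $\gamma(1)=T(\delta)$. Note that $z_j=S_j/p_j-1$, $B(1)=Q(\delta)$ and $A(1)=Q(T(\delta))$.

**Lemma 3** (Inequality along the arc)**.** *Let $c\le1$ and $\bar a\in(0,1]$. Suppose that $\gamma(a)\in\mathcal X$ and $\kappa(\gamma(a))\le c$ for all $a\le\bar a$. Then, with $D$ and $H$ evaluated at $\gamma(a)$,*

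$$\frac{cB(\bar a)-A(\bar a)}{\bar a}\ \ge\ \frac12\int_0^{\bar a}z^\top\big((1+c)D-\lambda H\big)z\,\frac{da}{a^2}\ \ge\ 0.$$

*Proof.* Put $L:=\lambda H-(1-c)D$. The bound $\kappa\le c$ says that $L$ has nonnegative row sums and that $(1+c)D-\lambda H$ is positive semidefinite. In particular, $L$ is of Laplacian type.

A dot denotes $d/da$. From $2ax_j\dot x_j=x_j^2-1$ we get

$$2a\dot x_j=x_jw_j,\qquad2a\dot\gamma=\lambda w,\qquad2a\dot p=\lambda Hw.$$

Differentiating $A=\sum_j(S_j^2x_j^2/p_j-2S_jx_j+p_j)$ gives

$$\begin{aligned}2a\dot A&=2\sum_jp_jw_jy_j(y_j-1)-\lambda\,w^\top H(y^2-\mathbf 1)\\&=\sum_jp_jw_j\big[(y_j-1)^2+c(y_j^2-1)\big]-w^\top L(y^2-\mathbf 1).\end{aligned}$$

Differentiating $B$ and using $S_j=p_jy_j/x_j$ gives

$$2(a\dot B-B)=2\sum_j\frac{S_j(x_j-1)^2}{x_j}=2\sum_jp_jy_j\big(1-x_j^{-1}\big)^2.$$

Let $G:=cB-A$. Since $2-w_j=1+x_j^{-2}$, the last two displays yield

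$$\begin{aligned}2(a\dot G-G)={}&\sum_jp_j(1+x_j^{-2})(y_j-1)^2+w^\top L(y^2-\mathbf 1)\\&+c\sum_jp_j\Big[2y_j\big(1-x_j^{-1}\big)^2-w_j(y_j^2-1)\Big].\end{aligned}$$

Expanding shows that the square bracket equals $2z_j^2-(1+x_j^{-2})(y_j-1)^2$. Also, $2cD-L=(1+c)D-\lambda H$. Therefore

$$\begin{aligned}2(a\dot G-G)={}&(1-c)\sum_jp_j(1+x_j^{-2})(y_j-1)^2\\&+\big[w^\top L(y^2-\mathbf 1)+z^\top Lz\big]+z^\top\big((1+c)D-\lambda H\big)z.\end{aligned} \tag{4}$$

The first term is nonnegative because $c\le1$. The second is nonnegative by Lemma 2.

As $a\to0$, both $x-\mathbf 1$ and $y-\mathbf 1$ are $O(a)$, so $G(a)/a\to0$. The derivative of $G(a)/a$ is $(a\dot G-G)/a^2$. Dividing (4) by $2a^2$ and integrating proves the claim. □

**Lemma 4** (Descent)**.** *Suppose $\lambda\beta<2$ at every point of $\Omega(\delta)$. Then the whole arc lies in $\Omega(\delta)$, and*

$$Q(\delta)-Q(T(\delta))\ge\int_0^1\Big(1-\frac\lambda2\beta(\gamma(a))\Big)\sum_j\frac{(p_j(a)-S_j)^2}{p_j(a)}\,da. \tag{5}$$

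*Proof.* On $\mathcal X$ we can write

$$Q=\sum_j\hat s_j\Big(\frac{\hat s_j}{\mathcal S_j}+\frac{\mathcal S_j}{\hat s_j}-2\Big), \tag{6}$$

and each summand is nonnegative. So the inside shares are bounded away from zero on $\Omega(\delta)$, and this set is closed in $\mathbb R^J$. It is contained in the open set $\mathcal U:=\{\delta'\in\mathcal X:\lambda\beta(\delta')<2\}$. On $\mathcal U$ we have $\kappa\le1$, because $H\mathbf 1\ge0$.

Substituting $x_j^2=1-a+ar_j^2$ into $B-A=\sum_j[x_j^2(S_j-S_j^2/p_j)+S_j-p_j]$ gives

$$B(a)-A(a)=a\big[Q(\delta)-Q(\gamma(a))\big]-(1-a)\sum_j\frac{(p_j-S_j)^2}{p_j}.$$

By Lemma 3 with $c=1$, it follows that $\gamma(a)\in\Omega(\delta)$ whenever $\gamma([0,a])\subset\mathcal U$.

Suppose the arc first leaves $\mathcal U$ at $a_1\in(0,1]$. Then $\gamma(a)\in\Omega(\delta)$ for all $a<a_1$. Closedness gives $\gamma(a_1)\in\Omega(\delta)\subset\mathcal U$, a contradiction. So the arc stays in $\mathcal U$, and hence in $\Omega(\delta)$.

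Now apply Lemma 3 with $c=\bar a=1$. Inequality (5) follows from (2), the bound $a^{-2}\ge1$, and $z^\top Dz=\sum_j(p_j-S_j)^2/p_j$. □

**Remark 1.** *Lemmas 3 and 4 use only that $\hat{\mathbf s}$ is positive and that $\mathcal S$ is continuous, with a continuous Jacobian of Laplacian type on $\mathcal X$. They do not use the dimension or the sum of the shares.*

*Proof of Proposition 1.* By Lemma 4 and induction, $Q_t:=Q(\delta^t)$ is nonincreasing, and all iterates and arcs lie in $\Omega(\delta^0)$. Let $R\ge2$ be as in Proposition 3. By (6), $\hat s_j/\mathcal S_j+\mathcal S_j/\hat s_j\le R$ on that set.

Consider the arc from $\delta^t$. Put $\epsilon:=1-\lambda b/2>0$ and $\Delta_t:=Q_t-Q_{t+1}$. Since $p_j\le R\hat s_j$, inequality (5) gives

$$\int_0^1\sum_j\frac{(p_j-S_j)^2}{\hat s_j}\,da\le\frac{R\Delta_t}{\epsilon}. \tag{7}$$

Direct integration gives $\int_0^1\dot\gamma_j^2\,da=\frac{\lambda^2}4(r_j-r_j^{-1})^2$. Moreover,

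$$(r_j-r_j^{-1})^2=(r_j+r_j^{-1}+2)(r_j+r_j^{-1}-2)\le2R\,(r_j+r_j^{-1}-2).$$

By (6), then,

$$\int_0^1\sum_j\hat s_j\dot\gamma_j^2\,da\le\frac{\lambda^2R}2\,Q_t. \tag{8}$$

Since $\nabla\Phi=\mathcal S-\hat{\mathbf s}$,

$$\Phi(\delta^{t+1})-\Phi(\delta^t)=-\lambda\sum_j(\hat s_j-S_j)\log\frac{\hat s_j}{S_j}+\int_0^1(p-S)^\top\dot\gamma\,da.$$

The sum is at least $\sum_j(\hat s_j-S_j)^2/\max\{\hat s_j,S_j\}\ge Q_t/R$. By Cauchy–Schwarz, (7) and (8), the integral is at most

$$\lambda\sqrt{\frac{Q_t}R\cdot\frac{R^3\Delta_t}{2\epsilon}}\le\frac{\lambda Q_t}{2R}+\frac{\lambda R^3\Delta_t}{4\epsilon}.$$

Rearranging,

$$Q_t\le\frac{2R}\lambda\big(\Phi(\delta^t)-\Phi(\delta^{t+1})\big)+\frac{R^4}{2-\lambda b}\,(Q_t-Q_{t+1}). \tag{9}$$

The right side telescopes and $\Phi\ge\Phi(\delta^*)$, so $\sum_tQ_t<\infty$. Hence $\mathcal S(\delta^t)\to\hat{\mathbf s}$, and Lemma 1(b) gives $\delta^t\to\delta^*$. □

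### Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Part (i) follows from Proposition 1. Part (ii) follows the approach used to show that gradient methods avoid saddle points (Lee et al., 2019). The device of excluding exceptional step sizes also appears in Muşat and Boumal (2025).

*Step 1: the data.* Every $\delta\in\mathbb R^J$ is the solution for the interior vector $\mathcal S(\delta)$. So the set of $\hat{\mathbf s}$ with $\lambda\beta(\delta^*)>2$ is nonempty, and it is open by Lemma 1(b). Fix such an $\hat{\mathbf s}$.

*Step 2: instability.* The matrix $\nabla T(\delta^*)$ is self-adjoint for the inner product $f^\top D(\delta^*)g$, whose norm I write $|\cdot|$. Let $E_+\ne\{0\}$ be spanned by the eigenvectors with eigenvalues below $-1$, and let $E_-$ be its orthogonal complement. The eigenvalues on $E_-$ lie in $[-1,1]$. Those on $E_+$ have modulus at least $1+3\epsilon$ for some $\epsilon>0$.

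Decompose vectors as $d=d_++d_-$ and use the norm $\max\{|d_+|,|d_-|\}$. Choose a closed ball $N$ around $\delta^*$ on which $\nabla T$ is within $\epsilon$ of $\nabla T(\delta^*)$ in operator norm. If two points of $N$ differ by $d$ with $|d_+|\ge|d_-|$, their images differ by $d'$ with

$$|d'_+|\ge(1+2\epsilon)|d_+|,\qquad|d'_-|\le(1+\epsilon)|d_+|\le|d'_+|.$$

So two orbits whose starting points differ by a nonzero element of $E_+$ cannot both stay in $N$.

Let $C$ be the closed set of points whose entire forward orbit lies in $N$. It meets each translate of $E_+$ at most once, so it has measure zero by Fubini's theorem.

*Step 3: nonconvergence.* A convergent orbit has limit $\delta^*$, so it starts in $\bigcup_{n\ge0}T^{-n}(C)$. Let $Z_\lambda:=\{\delta:\det(I-\lambda D^{-1}H)=0\}$, which does not depend on $\hat{\mathbf s}$. Off $Z_\lambda$, the map $T$ is a local $C^1$ diffeomorphism. If $Z_\lambda$ is null, preimages of null sets are therefore null, and so is the union.

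Each $\delta$ belongs to at most $J$ of the sets $Z_\lambda$. Within any bounded ball, their measures thus sum to at most $J$ times the volume of the ball. Hence only countably many $Z_\lambda$ have positive measure. □

*Proof of Proposition 3.* For (i), sum (9) over $t$ and use the monotonicity of $Q_t$.

For (ii), the conditions $H\mathbf 1\ge0$ and $\lambda b<2$ give $\kappa_t\le1$. The arc from $\delta^t$ lies in $\Omega(\delta^t)$ by Lemma 4. Lemma 3 with $c=\kappa_t$ and $\bar a=1$ then gives $Q_{t+1}\le\kappa_tQ_t$. The sets $\Omega(\delta^t)$ are nested, and they shrink to $\delta^*$ by Lemma 1(b). Since $\kappa$ is continuous, $\kappa_t\downarrow\kappa(\delta^*)$.

Finally, Cauchy–Schwarz gives $(\mathcal S_0-\hat s_0)^2\le Q$. If $Q_t<\hat s_0^{\,2}$, all $J+1$ shares are thus bounded away from zero on $\Omega(\delta^t)$, and this closed set is compact by Lemma 1(b). Positive row sums of $H$ give $\kappa<1$ at each of its points, so $\kappa_t<1$. □

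### Proofs of Propositions 4, 5 and 6

*Proof of Proposition 4.* (i) Let $\tau:=1-\sigma$, $\theta_g:=\tau/(1-\sigma_g)\in(0,1]$ and $\omega_j:=e^{v_j/\tau}$. Then

$$\Gamma=\log\Big(\omega_0^\tau+\sum_gN_g(\omega)^\tau\Big),\qquad N_g(\omega):=\Big(\sum_j\alpha_{jg}\,\omega_j^{\theta_g}\Big)^{1/\theta_g}.$$

Each $N_g$ is concave, so $\Gamma$ is concave in $\omega$. By the chain rule,

$$\frac{\partial^2\Gamma}{\partial\omega_j\partial\omega_k}=\frac{\tau^2}{\omega_j\omega_k}\Big(\frac{\partial^2\Gamma}{\partial v_j\partial v_k}-\frac{\pi_{ij}}\tau\,\mathbb 1\{j=k\}\Big).$$

Since $\Gamma$ is convex in $v$, we obtain $0\preceq\nabla_v^2\Gamma\preceq\operatorname{diag}(\pi_i)/\tau$. This bound justifies differentiation under the expectation over $\mu_i$. It shows that $\mathcal S$ is $C^1$ and that $H\preceq D/\tau$.

The errors have a density, and all $\pi_{ij}$ are positive. Also, $(H\mathbf 1)_j=\mathbb E[\pi_{ij}\pi_{i0}]>0$, so $H$ is positive definite by (3), and $\mathcal S$ is injective. Assumption 1 holds and Proposition 2(i) applies.

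(ii) Let $\mathbf e_j$ be the $j$th unit vector. By (2), $\partial\log\mathcal S_j/\partial\delta_j\le\bar\beta$. So if $\bar\beta$ is finite,

$$\mathcal S_j(-n\mathbf e_j)\ge\mathcal S_j(0)\,e^{-n\bar\beta}\qquad\text{for all }n>0. \tag{10}$$

Within the nest, $\pi_{ij}\le\pi_{ij}/\pi_{ik}=e^{(v_j-v_k)/\tau}$. The moment condition gives $\mathcal S_j(\delta)\le Ke^{(\delta_j-\delta_k)/\tau}$ for a finite constant $K$. Letting $n\to\infty$ in (10) shows that $\bar\beta\ge1/\tau$.

The same share bound gives a constant $K'$ such that

$$T_j\big(n(\mathbf e_k-\mathbf e_j)\big)-T_j(0)\ge n(2\lambda/\tau-1)-K'.$$

The sup-norm Lipschitz constant of $T$ is therefore at least $2\lambda/\tau-1$, which exceeds one when $\lambda>\tau$.

(iii) Each share is the integral of a bounded function against a normal density shifted by $\delta$. So $\mathcal S$ is $C^1$ with bounded Jacobian. The vector $\eta_i$ has an everywhere positive density, so its differences have no atoms and all shares are positive.

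For injectivity, take $\delta\ne\delta'$ and consider the options that maximize $\delta'_j-\delta_j$ over $j=0,\dots,J$. Consumers who choose among them at $\delta$ still do so at $\delta'$, and a positive mass of other consumers joins them. Hence $\mathcal S(\delta)\ne\mathcal S(\delta')$.

On $\Omega(\delta^0)$, the matrix $H$ is bounded and the inside shares are bounded away from zero. So $b<\infty$, and Proposition 1 applies for $\lambda<2/b$.

Under the moment condition, Markov's inequality gives

$$\mathcal S_1(\delta)\le e^{c\delta_1}\,\mathbb E\,e^{c(\eta_{i1}-\eta_{i0})}<\infty\qquad\text{for every }c>0.$$

This is incompatible with (10) for any finite $\bar\beta$. □

*Proof of Proposition 5.* Drop the normalization $\delta_0=0$ and regard the $J+1$ shares as a function on $\mathbb R^{J+1}$. They are unchanged when a constant is added to all coordinates. As in Lemma 1(a), their Jacobian $\widetilde H$ is of Laplacian type, now with $\widetilde H\mathbf 1=0$. Let $\widetilde D$ be the diagonal matrix of these shares.

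Applying (1) to all $J+1$ coordinates and then subtracting coordinate zero gives $\widetilde T$. So the eigenvalues of $I-\lambda\widetilde D^{-1}\widetilde H$ are those of $\nabla\widetilde T$, together with one extra eigenvalue equal to 1. On the sublevel set of $\widetilde Q$, the hypothesis therefore gives $\lambda\rho(\widetilde D^{-1}\widetilde H)<2$ and $\ker\widetilde H=\operatorname{span}\{\mathbf 1\}$.

By Remark 1, Lemma 4 applies and gives $\widetilde Q(\widetilde T(\delta))\le\widetilde Q(\delta)$ on that set. By (5), equality forces $p(a)$ to be constant, so that

$$0=\dot p(0)=\tfrac\lambda2\,\widetilde H\,(r^2-\mathbf 1).$$

Then $r$ is a constant vector. Both share vectors sum to one, so $r=\mathbf 1$ and $\delta=\delta^*$.

Return to the normalization $\delta_0=0$. The sublevel set is compact by Lemma 1(b), and $\widetilde Q(\delta^t)$ converges. Every limit point $\delta^\infty$ of the orbit thus satisfies $\widetilde Q(\widetilde T(\delta^\infty))=\widetilde Q(\delta^\infty)$, and so equals $\delta^*$. □

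*Proof of Proposition 6.* Define a $J$-periodic sequence by

$$h_0=2,\qquad h_1=\dots=h_{J-2}=1,\qquad h_{J-1}=-J.$$

Its sum over a period is zero. Hence $c_0:=0$ and $c_{k+1}:=c_k-(\lambda-1)h_k-h_{k+1}$ also define a $J$-periodic sequence. Its increments are negative for $k=0,\dots,J-3$, and $c_0-c_{J-1}=(\lambda-1)J-2>0$. So both sequences attain their maximum only at $k\equiv0\pmod J$.

For $M,\nu>0$ and $j=1,\dots,J$, put

$$q^t_j:=\nu e^{Mh_{j+t}},\qquad\ell^t_j:=Mc_{j+t},\qquad\hat s_j:=\nu.$$

For $m\not\equiv0\pmod J$,

$$(\ell^t)^\top q^t-(\ell^t)^\top q^{t+m}=\nu M\sum_{k=0}^{J-1}(c_k-c_{k-m})\,e^{Mh_k}.$$

This is positive for large $M$, because the term $k=0$ dominates. Fix such an $M$, and take $\nu<e^{-2M}/J$ so that $\hat{\mathbf s}$ and all $q^t$ are interior.

The number $(\ell^t)^\top q^t$ does not depend on $t$, and it exceeds all the numbers $(\ell^t)^\top q^{t+m}$ with $m\not\equiv0$. Choose a smooth convex $\varphi:\mathbb R\to\mathbb R$ whose derivative is one at the former and zero at the latter. With $q_0:=1-\sum_{j\ge1}q_j$, define

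$$V(q):=\sum_{j=0}^Jq_j\log q_j+\sum_{t=0}^{J-1}\varphi\big((\ell^t)^\top q\big).$$

Let $\mathcal S(\delta)$ maximize $\delta^\top q-V(q)$ over share vectors. The entropy term makes the maximizer unique and interior, so $\mathcal S=(\nabla V)^{-1}$. Since $\nabla^2V\succeq\operatorname{diag}(1/q_1,\dots,1/q_J)$, this is a smooth bijection with symmetric Jacobian satisfying $0\prec H\preceq D$. Thus $\bar\beta\le1$.

All the $q^t$ have the same outside share $q_0$, so

$$\delta^t:=\nabla V(q^t)=\log q^t-(\log q_0)\mathbf 1+\ell^t.$$

With $k=j+t$,

$$\delta_j^{t+1}-\delta_j^t=M(h_{k+1}-h_k+c_{k+1}-c_k)=-\lambda Mh_k=\lambda\log\frac{\hat s_j}{\mathcal S_j(\delta^t)}.$$

Hence $\delta^{t+1}=T(\delta^t)$. The vectors $q^0,\dots,q^{J-1}$ are distinct, so the orbit has period $J$. □
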